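\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\title{On the hedging dimension and multilevel Monte Carlo\\ for random walks and queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper considers the expectation of a function of \(d\) independent inputs whose means are known, and whose distributions can be sampled but are otherwise unknown. The inputs have a fixed dimension and are uniformly light-tailed and non-degenerate. A multilevel method is described whose cost depends on a hedging error instead of the truncation dimension. For a time-varying Lindley recursion \((X_i)\) with arbitrary drifts, it estimates \(E(X_d)\) with mean square error \(\epsilon^2\) in time \(d+(1+\var(X_d))\epsilon^{-2}\), up to a polylogarithmic factor, whereas standard Monte Carlo needs time of order \(d\var(X_d)\epsilon^{-2}\). A bound of \(d+\epsilon^{-2}\), up to a similar factor, holds for Lipschitz functionals of the normalized random walk that are cheap to evaluate on coarse paths and, under a Poincar\'e inequality, for Euler-type chains with Lipschitz coefficients and payoff. No stability or mixing condition is needed. The bound for the Lindley recursion is optimal in the worst case up to a polylogarithmic factor, and cannot be achieved if the means are unknown.
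\end{abstract}

\section{Introduction}
Many models in queuing theory and finance are simulated one step at a time. With \(d\) steps, a replication costs order \(d\), and an error of \(\epsilon\) standard deviations requires \(\epsilon^{-2}\) replications. It is natural to ask when the product \(d\epsilon^{-2}\) can be replaced by the sum \(d+\epsilon^{-2}\).

One answer is given by the effective dimension in the truncation sense \citep{CMO,Owen}. \citet{K22} shows that, if the leading inputs can be redrawn cheaply, the multilevel Monte Carlo method (MLMC) of \citet{Giles} has cost \(O(d+\ln(d)d_t\epsilon^{-2})\), where \(d_t\) is the truncation dimension. He also gives a nearly matching lower bound for a class of multilevel estimators. For Markov chains, this approach and the related ones in \citep{GR,K20} are efficient when the chain forgets its past quickly. A basic example is the Lindley recursion
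\begin{equation}\label{eq:lindley}
X_0=0,\qquad X_i=(X_{i-1}+c_i+\xi_i)^+,\quad 1\le i\le d,
\end{equation}
where the \(\xi_i\)'s are independent and centered. The bound \(O(d+\epsilon^{-2})\) in \citep{K22} requires a uniformly negative drift. It excludes queues that are critically loaded or overloaded over long periods, for which \(d_t\) can be of order \(d\). Heavily loaded queues are known to be expensive to simulate \citep{Whitt,Asmussen}.

Two other approaches can be used when the chain does not forget. MLMC with coarse time-steps requires sampling sums of many inputs in constant time, which is possible for Gaussian inputs and some other special families \citep{BN}. Martingale control variates \citep{CC,HG} require a good approximation of the value function.

This paper shows that, for a large class of problems, it is enough to know the means of the inputs. Assume that the inputs have a fixed dimension and are uniformly light-tailed and non-degenerate (Assumption A1 below). They need not be identically distributed, and are accessed only by sampling. The notation \(\tilde O(T)\) stands for \(T\) times a power of \(\ln(T)\), and \(\epsilon^2\) is the mean square error.

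Section~\ref{se:alg} describes an algorithm that builds paths by merging small centered distributions along a binary tree. Its error is bounded in terms of the residual variances of the best hedging control variates, although no hedge is ever computed. The resulting cost has the same form as in \citep{K22}, with a \emph{hedging dimension} in place of \(d_t\). Section~\ref{se:walk} bounds the hedging errors of every functional of the normalized random walk that is Lipschitz for the supremum norm. This gives the cost \(\tilde O(d+\epsilon^{-2})\) if the functional is cheap to evaluate on coarse paths. Section~\ref{se:lower} gives a lower bound of order \(d+\epsilon^{-2}\) for estimating \(E(X_d)/\sqrt d\) in \eqref{eq:lindley}, and of order \(d\epsilon^{-2}\) if the means are unknown. Section~\ref{se:chains} obtains the cost \(\tilde O(d+\epsilon^{-2})\) for Euler-type chains with Lipschitz coefficients and payoff, when the inputs satisfy a Poincar\'e inequality. It then shows that, for arbitrary known drifts \(c_i\) in \eqref{eq:lindley}, \(E(X_d)\) can be estimated in time
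\[
\tilde O\big(d+(1+\var(X_d))\epsilon^{-2}\big).
\]
Thus, whenever \(\var(X_d)\) is bounded away from \(0\), the equivalent of one replication costs polylogarithmic time after a near-linear setup, whatever the load profile. The powers of the logarithms have not been optimized.

Several ingredients come from earlier work. Combining samples along a tree is the basis of divide-and-conquer sequential Monte Carlo \citep{Lindsten}, and is related to product-form estimators \citep{KCJ}. Reducing a discrete distribution while preserving its moments is used in balanced sampling \citep{DT} and in cubature methods \citep{LL}. Proposition~\ref{pr:leaf} adapts the splitting scheme of \citet{AW}. Hedging errors of order \(1/m\) with \(m\) dates are known for Lipschitz payoffs in Brownian models (see \citet{GT} and \citet{Zhang}). To my knowledge, the error bound of Section~\ref{se:alg}, the hedging bound of Lemma~\ref{le:hedge} for arbitrary bounded inputs, and the resulting complexity bounds are new.

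\section{Preliminaries}
\subsection{Notation}
Let \(\xi=(\xi_1,\dots,\xi_d)\) be a sequence of independent square-integrable random vectors in \(\R^k\), with distributions \(\mu_1,\dots,\mu_d\). As their means are known, they are taken to be centered. The goal is to estimate \(E(f(\xi))\), where \(f(\xi)\) is square-integrable. Throughout, \(d=2^L\) with \(L\ge1\). Other values of \(d\) are handled by adding inputs on which \(f\) does not depend. Arithmetic operations, comparisons and uniform draws take constant time. For a measure \(\nu\), write \(\nu\phi=\int\phi\,d\nu\).

For \(0\le l\le L\), let \(\J_l\) be the partition of \(\{1,\dots,d\}\) into \(2^l\) intervals of equal length, called \emph{blocks}. The blocks form a binary tree, whose leaves are the singletons. For a block \(J=(a,b]=\{a+1,\dots,b\}\), let \(\xi_J=(\xi_i)_{i\in J}\), let \(\mu_J\) be its distribution, and set \(S_J=\sum_{i\in J}\xi_i\). For a finite sequence \(x\) of vectors, set
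\[
\|x\|:=\max_j|x_1+\dots+x_j|,
\]
where \(|\cdot|\) is the Euclidean norm. Most results use the following assumption.
\begin{description}
\item[Assumption 1 (A1).] There is a known constant \(K\) such that, for \(1\le i\le d\), we have \(\cov(\xi_i)\succeq I\) and \(E(e^{|\xi_i|/K})\le2\). Each \(\xi_i\) can be sampled in constant expected time.
\end{description}
The letters \(C\) and \(c\) denote positive constants that may change from line to line. Unless otherwise stated, they and the implied constants depend only on \(k\) and \(K\).

Under A1, each coordinate \(\zeta\) of \(\xi_i\) satisfies \(E(e^{t\zeta})\le e^{Ct^2}\) for \(|t|\le c\). Doob's inequality with \(t=\pm c|J|^{-1/2}\) gives \(P(\|\xi_J\|>u|J|^{1/2})\le Ce^{-cu}\). Hence, for a large enough \(C\),
\begin{equation}\label{eq:tails}
E\big(\max_{J\in\J_l}\|\xi_J\|^2\big)\le Cd2^{-l}L^2,\qquad
E\big(\|\xi_J\|^2{\bf1}\{\|\xi_J\|>C|J|^{1/2}L\}\big)\le d^{-2}.
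\end{equation}
The same bounds hold for the difference of two independent copies of \(\xi\).

\subsection{The hedging dimension}
Let \(\F_i=\sigma(\xi_1,\dots,\xi_i)\) and \(M_i=E(f(\xi)|\F_i)\). The \emph{hedging error} on \(J=(a,b]\) is
\[
H(J):=\inf_hE\big((M_b-M_a-h\cdot S_J)^2\big),
\]
where \(h\) ranges over the square-integrable \(\F_a\)-measurable vectors. As martingale differences are orthogonal,
\begin{equation}\label{eq:Hl}
H_l:=\sum_{J\in\J_l}H(J)=\inf\var\Big(f(\xi)-\sum_{J\in\J_l}h_J\cdot S_J\Big),
\end{equation}
where each \(h_J\) depends only on the inputs preceding \(J\). Thus \(H_l\) is the variance left by the best hedge with \(2^l\) rebalancing dates. By \eqref{eq:Hl}, \(\sqrt{H_l}\) is a seminorm in \(f\), bounded by the standard deviation of \(f(\xi)\). If \(\var(f(\xi))>0\), define the \emph{hedging dimension} \(d_h\) by
\[
d_h\var(f(\xi))=\sum_{l=0}^L2^lH_l.
\]

\subsection{Particles}
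A \emph{particle} on a block \(J\) is a probability measure on \((\R^k)^J\), with at most \(k+1\) atoms, under which \(S_J\) has mean \(0\). Proposition~\ref{pr:reduce} is a standard randomized form of Carath\'eodory's theorem.

\begin{proposition}\label{pr:reduce}
Let \(\nu\) be a probability measure with \(m\) atoms under which \(S_J\) has mean \(0\). Given the weights and the sums of the atoms, a random particle \(\nu'\) with \(E(\nu')=\nu\) can be simulated in \(O(m)\) time.
\end{proposition}
\begin{proof}
If \(m\ge k+2\), take \(k+2\) atoms, with sums \(s_j\) and weights \(w_j>0\). Find \(v\ne0\) with \(\sum v_j=0\) and \(\sum v_js_j=0\). The set of \(t\) such that \(w+tv\ge0\) is a compact interval with \(0\) in its interior. Replace \(w\) by \(w+tv\), where \(t\) is a random endpoint of this interval with \(E(t)=0\). This removes an atom, and preserves the total mass, the mean of \(S_J\) and the expected weights. Repeat until at most \(k+1\) atoms remain.
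\end{proof}

A random particle \(\nu_i\) on \(\{i\}\) is \emph{exact} if \(E(\nu_i)=\mu_i\). For instance, if \(\mu_i\) is symmetric, the uniform distribution on \(\{\xi_i,-\xi_i\}\) is exact. Proposition~\ref{pr:leaf} builds nearly exact particles from samples alone.

\begin{proposition}\label{pr:leaf}
Under A1, for \(0<\delta\le1/2\), a particle \(\nu_i\) on \(\{i\}\) with \(E(\nu_i)\le(1+\delta)\mu_i\) can be simulated in \(O(\ln(1/\delta))\) expected time.
\end{proposition}
\begin{proof}
For \(x\in\R^k\), let \(z(x)=(1,x)\) and \(\tilde z(x)=z(x){\bf1}\{|z(x)|\le\kappa\}\). By A1, the constant \(\kappa\) can be chosen so that \(E(\tilde z(\xi_i)\tilde z(\xi_i)^T)\succeq I/2\). Draw two independent batches of \(m\) copies of \(\xi_i\). For \(r=1,2\), let \(\bar x_r\) and \(A_r\) be the averages of \(x\) and of \(\tilde z(x)\tilde z(x)^T\) over batch \(r\). For a point \(x\) of batch \(r\), set
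\[
w(x)=1-\tilde z(x)^TA_r^{-1}(0,\bar x_{3-r})
\]
if \(A_r\succeq I/4\), and \(w(x)=1\) otherwise. Let \(\nu\) give mass \(w(x)/(2m)\) to each of the \(2m\) points. Conditional on its own batch, \(w(x)\) has mean \(1\). Also, \(w(x)\ge1-4\kappa|\bar x_{3-r}|\).

Let \(\Gamma\) be the event that \(A_r\succeq I/4\) and \(4\kappa|\bar x_r|\le1\) for \(r=1,2\). On \(\Gamma\), the weights are nonnegative and, since \(z\tilde z^T=\tilde z\tilde z^T\), the average of \(w(x)z(x)\) over batch \(r\) is \((1,\bar x_r-\bar x_{3-r})\). So \(\nu\) is a centered probability measure on \(\Gamma\). By the Hoeffding and Bernstein inequalities, applied to each coordinate, both \(1-P(\Gamma)\) and \(E((4\kappa|\bar x_1|-1)^+)\) are at most \(Ce^{-cm}\). This is at most \(\delta/3\) for some \(m=O(\ln(1/\delta))\). As \(w{\bf1}_\Gamma\le w+w^-\),
\[
E(\nu|\Gamma)\le\frac{1+\delta/3}{1-\delta/3}\,\mu_i\le(1+\delta)\mu_i.
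\]
Repeat the construction until \(\Gamma\) occurs, and apply Proposition~\ref{pr:reduce}.
\end{proof}

\section{The algorithm}\label{se:alg}
A \emph{summary} of \(x_J\) is a record of constant size that contains the sum of \(x_J\), and that can be calculated in constant time from \(x_J\) if \(J\) is a leaf, and from the summaries of the two halves of \(x_J\) otherwise. The simplest summary is the sum itself.
\begin{description}
\item[Assumption 2 (A2).] There are square-integrable functions \(\phi_0,\dots,\phi_L\), with \(\phi_L=f\), such that \(\phi_l(x)\) can be calculated in \(O(2^l)\) time from the summaries of \(x_J\), \(J\in\J_l\).
\end{description}
Set \(V_l=\var(\phi_l(\xi)-\phi_{l-1}(\xi))\) for \(1\le l\le L\), and \(V_0=0\). If \(f(x)\) can be calculated in constant time from the summary of \(x\), take \(\phi_l=f\) for all \(l\), so that \(V_l=0\). Under A2, a fresh copy of \(\phi_l(\xi)\) still costs order \(d\), so the usual MLMC method gains nothing.

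The parameters of the algorithm are positive integers \(n_J\), one per block, and \(m_1,\dots,m_L\).
\begin{enumerate}
\item For each leaf \(J\), simulate a \emph{pool} of \(n_J\) independent particles on \(J\).
\item For each other block \(J\), from the leaves to the root, build a pool by repeating the following independently \(n_J\) times. Pick a particle uniformly at random from the pool of each half of \(J\), form the product of these two measures, and reduce it to a particle by Proposition~\ref{pr:reduce}.
\item Let \(\lambda\) be the average of the particles in the pool of the root. For \(1\le l\le L\), let \(\hat\phi_l\) be the average of \(\phi_l-\phi_{l-1}\) over \(m_l\) points drawn independently from \(\lambda\). Output \(\hat\phi:=\lambda\phi_0+\sum_{l=1}^L\hat\phi_l\).
\end{enumerate}
An atom is stored as its summary, with pointers to its two halves. Thus a particle in Step 2 costs constant time, and the level-\(l\) summaries of an atom of \(\lambda\) are read in \(O(2^l)\) time. Steps 2 and 3 take \(O(\hat T)\) time, where
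\[
\hat T:=\sum_Jn_J+\sum_{l=1}^L2^lm_l.
\]
The atoms of \(\lambda\) share most of their inputs with other atoms. Theorem~\ref{th:main} bounds the effect of this dependence by the hedging errors. It makes no regularity assumption on \(f\).

\begin{theorem}\label{th:main}
If A2 holds and the particles in Step 1 are exact, then \(E(\hat\phi)=E(f(\xi))\) and
\begin{equation}\label{eq:main}
\var(\hat\phi)\le\hat V:=\sum_J\frac{H(J)}{n_J}+\sum_{l=1}^L\frac{V_l}{m_l}.
\end{equation}
\end{theorem}
\begin{proof}
Let \(\lambda_J\) be the average of the pool of \(J\). The pools of disjoint blocks are independent. By induction, each particle \(\nu\) in the pool of \(J\) satisfies \(E(\nu)=\mu_J\). For \(\phi\in L^2(\mu_J)\) and a block \(I\subseteq J\), define \(H_\phi(I)\) as \(H(I)\), with \(\phi(\xi_J)\) in place of \(f(\xi)\). We show by induction on \(J\) that
\begin{equation}\label{eq:induction}
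\var(\lambda_J\phi)\le\sum_{I\subseteq J}\frac{H_\phi(I)}{n_I}.
\end{equation}
For \(h\in\R^k\), we have \(\nu\phi=\nu(\phi-h\cdot S_J)\). By Jensen's inequality, \(\var(\nu\phi)\le\var(\phi(\xi_J)-h\cdot S_J)\). Minimizing over \(h\) gives \(\var(\nu\phi)\le H_\phi(J)\). This proves \eqref{eq:induction} for leaves.

Let now \(J\) have left half \(J'\) and right half \(J''\). Conditional on their pools, \(\lambda_J\phi\) is an average of \(n_J\) independent and identically distributed terms with mean \((\lambda_{J'}\otimes\lambda_{J''})\phi\). Hence
\[
\var(\lambda_J\phi)\le\frac{H_\phi(J)}{n_J}+\var((\lambda_{J'}\otimes\lambda_{J''})\phi).
\]
Set \(\phi_x=\phi(x,\cdot)\) and \(\bar\phi(x)=\mu_{J''}\phi_x\). Conditional on \(\lambda_{J'}\), the variable \((\lambda_{J'}\otimes\lambda_{J''})\phi\) has mean \(\lambda_{J'}\bar\phi\). By convexity, its conditional variance is at most \(\int\var(\lambda_{J''}\phi_x)\lambda_{J'}(dx)\). Since \(E(\lambda_{J'})=\mu_{J'}\),
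\[
\var((\lambda_{J'}\otimes\lambda_{J''})\phi)\le\var(\lambda_{J'}\bar\phi)+\int\var(\lambda_{J''}\phi_x)\mu_{J'}(dx).
\]
For \(I\subseteq J'\), we have \(H_{\bar\phi}(I)=H_\phi(I)\). For \(I\subseteq J''\), we have \(\int H_{\phi_x}(I)\mu_{J'}(dx)\le H_\phi(I)\), because a hedge for \(\phi\) gives a hedge for \(\phi_x\) when \(\xi_{J'}\) is fixed to \(x\). The induction hypothesis now yields \eqref{eq:induction}.

Finally, \(E(\hat\phi|\lambda)=\lambda f\), and \(E(\var(\hat\phi|\lambda))\le\sum_lV_l/m_l\) because \(E(\lambda)\) is the distribution of \(\xi\). Applying \eqref{eq:induction} at the root gives \eqref{eq:main}.
\end{proof}

\subsection{Inputs known only through samples}
Corollary~\ref{cor:blackbox} shows that nearly exact particles increase the error by at most a constant factor. The estimator may then be biased.

\begin{corollary}\label{cor:blackbox}
Suppose that A1 and A2 hold. Let \(n=\sum_{J\in\J_L}n_J\), and perform Step 1 by Proposition~\ref{pr:leaf} with \(\delta=1/n\). Then \(\hat\phi\) has mean square error at most \(e\hat V\) and expected running time \(O(\hat T+n\ln n)\).
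\end{corollary}
\begin{proof}
The measure \(\mu_i'=((1+\delta)\mu_i-E(\nu_i))/\delta\) is a centered probability measure. Consider an ideal algorithm in which each particle on \(\{i\}\) is replaced by \(\mu'_i\), independently, with probability \(\delta/(1+\delta)\). In this algorithm, the reduction in Step 2 is skipped for measures with infinite support. Its leaf measures are centered and have expectation \(\mu_i\). The proof of Theorem~\ref{th:main} does not use the number of atoms, so the ideal algorithm has mean square error at most \(\hat V\). The actual algorithm is the ideal one conditioned on the absence of replacements, an event of probability \((1+1/n)^{-n}\ge1/e\). The time bound follows from Proposition~\ref{pr:leaf}.
\end{proof}

\begin{corollary}\label{cor:cost}
Suppose that A2 holds, and let \(D>0\) be an upper bound on \(\sum_{l=0}^L2^l(H_l+V_l)\). Under A1, \(E(f(\xi))\) can be estimated with mean square error at most \(\epsilon^2\) in \(O(N\ln N)\) expected time, where \(N=d+D\epsilon^{-2}\). If instead exact particles can be simulated in constant expected time, the same error is achieved without bias in \(O(d+\ln(d)D\epsilon^{-2})\) expected time.
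\end{corollary}
\begin{proof}
Take \(n_J=m_l=\lceil eD2^{-l}\epsilon^{-2}\rceil\) for \(J\in\J_l\). Then \(\hat V\le\epsilon^2/e\), \(\hat T=O(d+LD\epsilon^{-2})\) and \(n=O(N)\).
\end{proof}
When \(f(x)\) can be calculated in constant time from the summary of \(x\), any positive \(D\ge d_h\var(f(\xi))\) can be used.

\section{Functionals of random walks}\label{se:walk}
This section bounds the hedging errors of functionals that are Lipschitz for \(\|\cdot\|\). The main step is Lemma~\ref{le:hedge}, which holds for arbitrary bounded distributions, including discrete ones. Its bound is polylogarithmic in \(m\), while \(\var(F(\eta))\) can be of order \(m\beta^2\).

\begin{lemma}\label{le:hedge}
Let \(m=2^l\), and let \(\eta_1,\dots,\eta_m\) be independent random vectors in \(\R^k\) with \(|\eta_j|\le\beta\), where \(\beta>0\). Let \(F\) be \(1\)-Lipschitz for \(\|\cdot\|\). Then there are vectors \(h_j\), depending only on \(\eta_1,\dots,\eta_{j-1}\), such that \(|h_j|\le1\) and
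\[
\var\Big(F(\eta)-\sum_{j=1}^mh_j\cdot(\eta_j-E(\eta_j))\Big)\le C\beta^2(l+1)^4.
\]
\end{lemma}
\begin{proof}
We first smooth \(F\), using the dyadic factorization familiar from the Rademacher--Menshov inequality. Let \(R=l+1\). Let \(\mathcal E\) be the Euclidean space of families \(z=(z_I)\) of vectors in \(\R^k\), indexed by the dyadic intervals of \(\{1,\dots,m\}\). Set \(Ux=(\sum_{j\in I}x_j)_I\). Let \(Wz\) be the sequence whose \(j\)-th partial sum is the sum of the \(z_I\)'s over the maximal dyadic intervals \(I\) in \(\{1,\dots,j\}\). There are at most \(R\) such intervals. Thus \(WUx=x\) and \(\|Wz\|\le\sqrt R|z|\). Also, changing one \(x_j\) by \(v\) changes \(Ux\) by a vector of norm \(\sqrt R|v|\).

Let \(Z\) be a standard Gaussian vector in \(\mathcal E\). Set \(\alpha=2\beta\sqrt R\), \(s=2\alpha\sqrt{R+2}\), and
\[
G(z)=E(F(Wz+sWZ)),\qquad F_s(x)=G(Ux)=E(F(x+sWZ)).
\]
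The function \(F_s\) is smooth and \(1\)-Lipschitz for \(\|\cdot\|\). The \(m\) partial sums of \(WZ\) are Gaussian with covariance at most \(R\) times the identity, so
\begin{equation}\label{eq:smooth}
|F-F_s|\le sE(\|WZ\|)\le CsR\le C\beta R^2.
\end{equation}
Apply Bessel's inequality for Hermite expansions to each component of \(\nabla(F\circ W)(z+sZ)\), whose norm is at most \(\sqrt R\). This shows that the Hilbert--Schmidt norm of the \(r\)-th derivative of \(G\) satisfies \(|\nabla^rG|^2\le R(r-1)!\,s^{2-2r}\). Hence
\begin{equation}\label{eq:ar}
a_r:=\alpha^r\sup|\nabla^rG|\le2^{2-r}\beta R\qquad\text{for }1\le r\le R+2.
\end{equation}

We now hedge \(F_s\). Let \(h_j\) be the conditional expectation, given \(\eta_1,\dots,\eta_{j-1}\), of the gradient of \(F_s\) at \(\eta\) with respect to its \(j\)-th argument. Then \(|h_j|\le1\). For \(y\in\R^k\), let \(\psi_j(y)\) and \(T_{j,r}(y)\) be obtained from \(F_s(\eta)\) and \(\nabla^rG(U\eta)\) by setting \(\eta_j=y\) and integrating over \(\eta_{j+1},\dots,\eta_m\). Let \(\eta'\) be an independent copy of \(\eta\), and set
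\begin{align*}
e_j&=\psi_j(\eta_j)-\psi_j(\eta_j')-h_j\cdot(\eta_j-\eta_j'),\\
\Delta_{j,r}&=\alpha^r|T_{j,r}(\eta_j)-T_{j,r}(\eta'_j)|\quad\text{for }r\ge1,\\
\Delta_{j,0}&=\alpha\,|T_{j,1}(\eta_j')-E(T_{j,1}(\eta_j')|\eta_1,\dots,\eta_{j-1})|.
\end{align*}
The sequence \((T_{j,r}(\eta_j))_j\) is the Doob martingale of \(\nabla^rG(U\eta)\). As its differences are orthogonal,
\begin{equation}\label{eq:Delta}
\sum_jE(\Delta_{j,0}^2)\le a_1^2,\qquad\sum_jE(\Delta_{j,r}^2)\le2a_r^2.
\end{equation}

Fix \(j\) and let \(\chi(t)=\psi_j(\eta_j'+t(\eta_j-\eta_j'))\) for \(t\in[0,1]\). By the chain rule,
\[
|\chi^{(r)}(1)-\chi^{(r)}(0)|\le\Delta_{j,r},\qquad|\chi^{(r)}|\le a_r,\qquad|\chi'(0)-h_j\cdot(\eta_j-\eta_j')|\le\Delta_{j,0}.
\]
By the mean value theorem, \(\chi^{(r+1)}\) takes the value \(\chi^{(r)}(1)-\chi^{(r)}(0)\) somewhere in \([0,1]\). Therefore
\[
\sup|\chi^{(r+1)}|\le\Delta_{j,r}+\sup|\chi^{(r+2)}|.
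\]
Using this for \(r=1,\dots,R\), together with \(|\chi(1)-\chi(0)-\chi'(0)|\le\sup|\chi''|\), gives
\[
|e_j|\le\sum_{r=0}^R\Delta_{j,r}+a_{R+2}.
\]
The variance of \(F_s(\eta)-\sum_jh_j\cdot(\eta_j-E(\eta_j))\) equals \(\sum_jE(e_j^2)/2\). By Minkowski's inequality, \eqref{eq:ar} and \eqref{eq:Delta}, its square root is at most
\[
a_1+\sum_{r=1}^Ra_r+\sqrt m\,a_{R+2}\le8\beta R.
\]
Combining this with \eqref{eq:smooth} proves the lemma.
\end{proof}

Let \(x^{(l)}\) be obtained from \(x\) by replacing, in each block of \(\J_l\), the last term by the sum over the block and the other terms by \(0\). The corresponding walk has at most \(2^l\) jumps.

\begin{theorem}\label{th:walk}
Suppose that A1 holds and that \(|f(x)-f(y)|\le d^{-1/2}\|x-y\|\) for all \(x,y\). Then \(H_l\le C2^{-l}L^6\) for \(0\le l\le L\). Suppose further that \(f(x)\) can be calculated in constant time from a summary of \(x\), or that, for each \(l\), \(f(x^{(l)})\) can be calculated in \(O(2^l)\) time from the level-\(l\) block sums. Then \(E(f(\xi))\) can be estimated with mean square error at most \(\epsilon^2\) in \(O(N\ln N)\) expected time, where \(N=d+L^7\epsilon^{-2}\).
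\end{theorem}
\begin{proof}
Since \(\|\xi-\xi^{(l)}\|\le\max_{J\in\J_l}\|\xi_J\|\), it follows from \eqref{eq:tails} that
\begin{equation}\label{eq:coarse}
E\big((f(\xi)-f(\xi^{(l)}))^2\big)\le C2^{-l}L^2.
\end{equation}
We have \(\sqrt df(\xi^{(l)})=F((S_J)_{J\in\J_l})\), where \(F\) is \(1\)-Lipschitz for \(\|\cdot\|\). Let \(\eta_J=S_J{\bf1}\{|S_J|\le\beta\}\), with \(\beta=C(d2^{-l})^{1/2}L\). By \eqref{eq:tails}, \(E(|S_J-\eta_J|^2)\le d^{-2}\). Apply Lemma~\ref{le:hedge} to \(\eta\). As \(|h_J|\le1\) and there are at most \(d\) blocks in \(\J_l\), replacing each \(\eta_J\) by \(S_J\) changes the hedged variable by at most \(2\) in \(L^2\) norm. The level-\(l\) hedging error of \(f(\xi^{(l)})\) is therefore at most \(C(\beta^2L^4+1)/d\). By \eqref{eq:coarse} and the seminorm property, \(H_l\le C2^{-l}L^6\).

Assumption A2 holds with \(\phi_l=f\) in the first case, and with \(\phi_l(x)=f(x^{(l)})\) in the second. In both cases \(V_l\le C2^{-l}L^2\), by \eqref{eq:coarse}. Apply Corollary~\ref{cor:cost} with \(D=CL^7\).
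\end{proof}

\begin{remark}
Consider \(k\) queues in tandem, with \(d\) customers initially waiting at the first one, and let \(\xi_i\) be the centered vector of service times of customer \(i\). The departure time of the last customer is a maximum, over lattice paths, of sums of service times. It is \(2k\)-Lipschitz for \(\|\cdot\|\). It is also an entry of a max-plus product of \(d\) matrices of size \(k\times k\), and the partial products serve as summaries. Under A1, Theorem~\ref{th:walk} thus applies to any Lipschitz function of this time divided by \(\sqrt d\), whatever the mean service times, provided the function can be evaluated in constant time.
\end{remark}

\section{The lower bound}\label{se:lower}
The solution of \eqref{eq:lindley} is \(X_d=f(\xi)\), where
\[
f(x)=\max_{0\le j\le d}\sum_{i=j+1}^d(c_i+x_i).
\]
Let \(\tau\) be the largest maximizing index when \(x=\xi\), i.e., the last time the queue is empty. For any \(y\in\R^d\),
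\begin{equation}\label{eq:subgradient}
f(\xi+y)\ge f(\xi)+\sum_{i>\tau}y_i.
\end{equation}
This section considers arbitrary adaptive randomized algorithms that learn about the instance only by reading the \(c_i\)'s and by drawing independent copies of the increments \(c_i+\xi_i\). Each access has unit cost. In the \emph{base instance}, \(c_i=0\) and \(\xi_i\) is standard Gaussian for all \(i\). Theorem~\ref{th:lower} follows from standard two-point testing arguments.

\begin{theorem}\label{th:lower}
Let \(0<\epsilon\le1/24\). Suppose that an algorithm estimates \(E(X_d)/\sqrt d\) with mean square error at most \(\epsilon^2\) for all real \(c_i\)'s, whenever the \(\xi_i\)'s are Gaussian with a common variance in \([1,4]\). Then its expected cost on the base instance is at least \(\max(7d/8,\epsilon^{-2}/576)\). If it cannot read the \(c_i\)'s, this cost is at least \(d\epsilon^{-2}/128\).
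\end{theorem}
\begin{proof}
Consider an instance whose value of \(E(X_d)/\sqrt d\) differs from that of the base instance by at least \(8\epsilon\). By Chebyshev's inequality, the distributions of the output on the two instances are at total variation distance at least \(7/8\). By Pinsker's inequality, their Kullback--Leibler divergence is at least \(1\). If the instances look the same except for the draws, and each draw has divergence at most \(\kappa\), the chain rule shows that the expected number of draws on the base instance is at least \(1/\kappa\).

First, make a single \(c_i\) very large. The two runs coincide until step \(i\) is accessed, so this happens with probability at least \(7/8\). Summing over \(i\) gives the bound \(7d/8\).

Next, multiply the \(\xi_i\)'s by \(1+u\), with \(u=24\epsilon\). This multiplies \(E(X_d)\) by \(1+u\). On the base instance, \(E(X_d)\ge E((\sum_i\xi_i)^+)\ge\sqrt d/3\). The divergence of a draw is \(\ln(1+u)+((1+u)^{-2}-1)/2\le u^2\), which gives the bound \(\epsilon^{-2}/576\).

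Finally, set \(c_i=\theta:=16\epsilon/\sqrt d\) for all \(i\). On the base instance, \(\tau\) and \(d-\tau\) have the same distribution, by time reversal. By \eqref{eq:subgradient}, \(E(X_d)\) increases by at least \(\theta d/2=8\epsilon\sqrt d\). The divergence of a draw is \(\theta^2/2\), which gives the last bound.
\end{proof}

\begin{remark}
On the base instance, \(\var(X_d)\le d\) by the Gaussian Poincar\'e inequality. Gaussian integration by parts gives \(\cov(X_d,\xi_i)=P(\tau<i)\ge1/2\) for \(i>d/2\). Hence \(d/2\) first-order ANOVA components have variance at least \(1/4\), and the truncation dimension used in \citep{K22} is at least \(d/32\) for every ordering of the inputs. The multilevel estimators covered by the lower bound of that paper thus gain at most a constant factor over standard Monte Carlo. On the other hand, \(d_h=O(L^7)\) by Theorem~\ref{th:walk}.
\end{remark}

\section{Time-varying Markov chains}\label{se:chains}
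This section first considers a chain in \(\R^p\), with deterministic initial value, such that
\[
X_{i+1}=X_i+\frac1d\,\alpha(i/d,X_i)+\frac1{\sqrt d}\,\sigma(i/d,X_i)\xi_{i+1},\qquad0\le i\le d-1.
\]
The goal is to estimate \(E(g(X_n))\) for a given \(n\le d\). The target is the expectation for this chain, not for its diffusion limit.
\begin{description}
\item[Assumption 3 (A3).] The functions \(\alpha(t,x)\) and \(\sigma(t,x)\) are uniformly Lipschitz in \(x\) and uniformly \(1/2\)-H\"older in \(t\), and \(g\) is Lipschitz. All three can be evaluated in constant time. There is a constant \(\rho\) such that \(\var(u(\xi_i))\le\rho E(|\nabla u(\xi_i)|^2)\) for all \(i\) and all continuously differentiable \(u\in L^2(\mu_i)\).
\end{description}
The Poincar\'e inequality in A3 holds, for instance, for log-concave distributions satisfying A1 \citep{Bobkov}. In Proposition~\ref{pr:euler}, the constants may also depend on \(\alpha\), \(\sigma\), \(g\), \(X_0\), \(p\) and \(\rho\).

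\begin{proposition}\label{pr:euler}
Under A1 and A3, \(E(g(X_n))\) can be estimated with mean square error at most \(\epsilon^2\) in \(O(N\ln N)\) expected time, where \(N=d+\ln(d)\epsilon^{-2}\).
\end{proposition}
\begin{proof}
Fix \(l\) and set \(\Delta=2^{-l}\). Let \(\eta_j=S_J/\sqrt d\), where \(J\) is the \(j\)-th block of \(\J_l\). Define \(\bar X_0=X_0\) and
\[
\bar X_{j+1}=\bar X_j+\Delta\alpha(j\Delta,\bar X_j)+\sigma(j\Delta,\bar X_j)\eta_{j+1}.
\]
Let \(m=\lfloor n/(d\Delta)\rfloor\) and \(\phi_l(\xi)=g(\bar X_m)\). Then A2 holds. The Doob and Gronwall inequalities give \(E(\max_j|\bar X_j|^2)\le C\) and \(E(|X_i-X_{i'}|^2)\le C|i-i'|/d\). Let \(e_j=E(|X_{jd\Delta}-\bar X_j|^2)\). Subtract the two recursions, and use the Cauchy--Schwarz inequality for the drift terms and orthogonality for the noise terms. This gives \(e_j\le C\Delta\sum_{i<j}(e_i+\Delta)\), and so \(e_j\le C\Delta\). Hence
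\begin{equation}\label{eq:strong}
E\big((g(X_n)-\phi_l(\xi))^2\big)\le C\Delta.
\end{equation}

We now show that the level-\(l\) hedging error of \(\phi_l\) is at most \(C\Delta\). By mollification, which preserves the Lipschitz constants and changes \(\phi_l(\xi)\) arbitrarily little in \(L^2\), we can assume that \(\alpha\), \(\sigma\) and \(g\) are continuously differentiable in \(x\). Let \(G_j\) be the gradient of \(g(\bar X_m)\) with respect to \(\eta_j\). It is bounded by a polynomial in \(\eta\). Set
\[
h_j=E(G_j|\eta_1,\dots,\eta_{j-1}),\qquad q_j=E(G_j|\eta_1,\dots,\eta_j)-h_j,\qquad Q=\sum_{j=1}^mE(|q_j|^2).
\]
By tensorization, \(\eta_j\) satisfies the Poincar\'e inequality with constant \(\rho\Delta\). Applying it conditionally on \(\eta_1,\dots,\eta_{j-1}\) shows that \(\var(\phi_l(\xi)-\sum_jh_j\cdot\eta_j)\le\rho\Delta Q\).

Moreover, \(Q=E(\sum_jq_j\cdot G_j)=E(\nabla g(\bar X_m)\cdot Y_m)\), where \(Y_j\) is the derivative of \(\bar X_j\) in the direction \((q_1,\dots,q_m)\). Thus \(Y_0=0\) and
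\[
Y_{j+1}=Y_j+\Delta(\partial_x\alpha)Y_j+((\partial_x\sigma)Y_j)\eta_{j+1}+\sigma q_{j+1},
\]
with the coefficients evaluated at \((j\Delta,\bar X_j)\). The last two terms have mean \(0\) given \(\eta_1,\dots,\eta_j\). The sequence \(w_j=1+\max_{i\le j}|\bar X_i|^2\) is adapted and nondecreasing, so
\[
E\Big(\frac{|Y_{j+1}|^2}{w_{j+1}}\Big)\le E\Big(\frac{|Y_{j+1}|^2}{w_j}\Big)\le(1+C\Delta)E\Big(\frac{|Y_j|^2}{w_j}\Big)+CE(|q_{j+1}|^2).
\]
Therefore \(E(|Y_m|^2/w_m)\le CQ\). As \(E(w_m)\le C\), the Cauchy--Schwarz inequality gives \(Q\le CE(|Y_m|)\le C\sqrt Q\), and so \(Q\le C\).

Together with \eqref{eq:strong}, this shows that \(H_l+V_l\le C2^{-l}\). Apply Corollary~\ref{cor:cost} with \(D=CL\).
\end{proof}

\subsection{The Lindley recursion with arbitrary load}
We return to \eqref{eq:lindley}, with \(k=1\) and the notation of Section~\ref{se:lower}. The known drifts \(c_i\) are arbitrary in \([-\infty,\infty)\). A horizon that is not a power of \(2\) is handled by adding initial steps with \(c_i=-\infty\). The steps in a block act on the state by a map \(x\mapsto\max(x+A,B)\). If the left and right halves have parameters \((A',B')\) and \((A'',B'')\), then \(A=A'+A''\) and \(B=\max(B'+A'',B'')\). So \((S_J,A,B)\) is a summary, \(X_d=\max(A,B)\) at the root, and we can take \(\phi_l=f\) and \(m_l=1\).

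Theorem~\ref{th:walk} measures the error on the scale \(\sqrt d\), which is too coarse if the queue empties often. Theorem~\ref{th:lindley} obtains the right scale by giving larger pools to late blocks. Its pool sizes do not depend on the drifts.

\begin{theorem}\label{th:lindley}
Suppose that A1 holds, and let \(N\) be a positive integer. Run the algorithm as in Corollary~\ref{cor:blackbox}, with
\[
n_J=\Big\lceil\frac{N|J|}{d-a}\Big\rceil\qquad\text{for }J=(a,b].
\]
Then its expected running time is \(O((d+NL)\ln(d+N))\), and
\[
E\big((\hat\phi-E(X_d))^2\big)\le\frac{CL^6(1+\var(X_d))}N.
\]
The constants depend only on \(K\).
\end{theorem}

The proof uses the following bound on the age of the last busy period.

\begin{lemma}\label{le:age}
Under A1, \(E(d-\tau)\le CL^2\var(X_d)+CL^3\).
\end{lemma}
\begin{proof}
Fix \(r\in\{1,\dots,d\}\), and let \(\gamma=(rL)^{-1/2}\). Let \(\xi'\) be an independent copy of \(\xi\). Define \(\xi^*\) by replacing each of the last \(r\) terms \(\xi_i\) of \(\xi\), independently with probability \(\gamma\), by \(\max(\xi_i,\xi_i')\). For these \(i\), the density of \(\xi_i^*\) with respect to \(\mu_i\) is \(1+\gamma u_i\), where \(u_i(x)=P(\xi_i<x)-P(\xi_i>x)\). The likelihood ratio of \(\xi^*\) with respect to \(\xi\) is thus at most \(\exp(\gamma\sum_iu_i)\). We have \(|u_i|\le1\) and \(E(u_i(\xi_i^*))\le\gamma\). By Hoeffding's inequality, \(\gamma\sum_iu_i(\xi_i^*)\) exceeds \(3\) with probability at most \(e^{-2L}\le1/d\). So, for any measurable set \(\Gamma\),
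\begin{equation}\label{eq:contiguity}
P(\xi^*\in\Gamma)\le e^3P(\xi\in\Gamma)+1/d.
\end{equation}

By A1, symmetry and the Paley--Zygmund inequality, \(P(\xi_i'-\xi_i\ge1)\ge c\). Let \(s=c\sqrt{r/L}/4\). The number of indices with \(\xi_i^*\ge\xi_i+1\) is a sum of independent Bernoulli variables, with mean at least \(4s\). By Chernoff's bound, it is less than \(2s\) with probability at most \(e^{-s/2}\). This is at most \(1/d\) if \(r\ge CL^3\). Outside this event, \eqref{eq:subgradient} shows that \(d-\tau\ge r\) implies \(f(\xi^*)\ge f(\xi)+2s\). In that case, either \(f(\xi)\le E(X_d)-s\) or \(f(\xi^*)\ge E(X_d)+s\). By \eqref{eq:contiguity} and Chebyshev's inequality,
\[
P(d-\tau\ge r)\le\frac{CL\var(X_d)}r+\frac2d\qquad\text{for }r\ge CL^3.
\]
Summing over \(r\) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lindley}]
The sum of \(|J|/(d-a)\) over \(\J_l\) is \(\sum_{j=1}^{2^l}1/j\le l+1\). Hence \(\hat T=O(d+NL^2)\) and \(n=O(d+NL)\), which gives the time bound.

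For a block \(J=(a,b]\), set
\[
h_J=P(\tau\le a|\F_a),\qquad q_J=P(\tau\le a|\F_b)-h_J,\qquad p_J=P(a<\tau<b|\F_b),
\]
and \(\Theta_J=|q_J|+2p_J\le3\). Let \(R=M_b-M_a-h_JS_J\). Let \(M_b'\) and \(R'\) be obtained from \(M_b\) and \(R\) by replacing \(\xi_J\) with an independent copy \(\xi_J'\), and let \(y=\xi_J'-\xi_J\). Taking the conditional expectation of \eqref{eq:subgradient} given \(\F_b\) and \(\xi'_J\) shows that
\[
M_b'-M_b\ge(h_J+q_J)\sum_{i\in J}y_i-2p_J\|y\|.
\]
Thus \(R-R'\le\Theta_J\|y\|\). Conditional on \(\F_a\), the variables \(R\) and \(R'\) are independent, identically distributed and centered. Using \eqref{eq:tails},
\begin{equation}\label{eq:local}
H(J)\le E(R^2)=E\big(((R-R')^+)^2\big)\le C|J|L^2E(\Theta_J^2)+9d^{-2}.
\end{equation}

Fix a level \(l\) and \(t\in\{1,\dots,d-1\}\). In this paragraph, sums range over the blocks \(J=(a,b]\) of \(\J_l\) with \(b\le t\). The \(q_J\)'s are martingale differences, and
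\[
Q:=\sum_JE(q_J^2)=E\Big(\sum_Jq_J{\bf1}\{\tau\le a\}\Big).
\]
The sum on the right vanishes unless \(\tau<t\), and is a difference of two partial sums of the \(q_J\)'s. By the Cauchy--Schwarz and Doob inequalities, \(Q\le4\sqrt{QP(\tau<t)}\), i.e., \(Q\le16P(\tau<t)\). Also, \(\sum_JE(p_J^2)\le\sum_JE(p_J)\le P(\tau<t)\). Hence \(\sum_JE(\Theta_J^2)\le40P(\tau<t)\).

Summing the last inequality over \(t\) yields
\begin{equation}\label{eq:weighted}
\sum_{J\in\J_l}(d-b)E(\Theta_J^2)\le40E(d-\tau).
\end{equation}
For the \(L+1\) blocks with \(b=d\), we have \(n_J=N\) and \(H(J)\le\var(X_d)\). For the other blocks, \(d-a\le2(d-b)\), and so \(1/n_J\le2(d-b)/(N|J|)\). By \eqref{eq:local} and \eqref{eq:weighted},
\[
\hat V=\sum_J\frac{H(J)}{n_J}\le\frac CN\big(L\var(X_d)+L^3E(d-\tau)+1\big).
\]
The result follows from Lemma~\ref{le:age} and Corollary~\ref{cor:blackbox}.
\end{proof}

Taking \(N\) of order \(L^6(1+\var(X_d))\epsilon^{-2}\) gives the cost \(\tilde O(d+(1+\var(X_d))\epsilon^{-2})\) stated in the introduction. Since \(\var(X_d)\le d\) on the base instance, Theorem~\ref{th:lower} shows that this bound cannot be improved in general by more than a polylogarithmic factor. Whether the logarithmic factors can be removed remains open.

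\end{document}
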